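\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathrm F}
\newcommand{\U}{\mathcal U}
\newcommand{\KL}{\mathcal D_{\mathrm{KL}}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}
\title{$\ell_0$ Factor Analysis: A Ledermann Bound With a Necessary Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In $\ell_0$ Factor Analysis, a covariance matrix is split into a low-rank part and a sparse part by penalizing the trace of the former and the number of nonzero entries of the latter. The existing theory describes stationary points, but does not say when the solution is the true model. In this article we determine how many nonzero noise covariances the method tolerates, up to absolute constants and for every number of factors. For $p$ variables and a random factor space of dimension $r$, the threshold is
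\[
k_\star=\frac{(p-r)^2}{\log\big(ep/(p-r)\big)}.
\]
Below a small multiple of $k_\star$, the true decomposition is the unique global minimizer, simultaneously for all noise patterns that have no overfull row. The penalty must lie in an explicit interval, which is nonempty when the nonzero noise covariances are large enough; the constrained form of the problem needs no condition on magnitudes. Above a large multiple of $k_\star$, there is a noise pattern for which no local minimizer comes near the truth, whatever the data and the tuning. We also prove recovery from finitely many samples, and give a polynomial-time algorithm for a regime in which the $\ell_1$ relaxation can fail for every penalty.
\end{abstract}

\section{Introduction}

Factor Analysis (FA) explains the correlations among many observed variables through a smaller number of hidden ones. In the usual model one observes independent vectors
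\begin{equation}\label{model}
y_i=\Gamma u_i+w_i,\qquad i=1,\dots,N,
\end{equation}
where
\begin{itemize}
\item the loading matrix $\Gamma\in\R^{p\times r}$ has rank $r$,
\item $u_i\sim\mathcal N(0,I_r)$ collects the factors,
\item and the noise $w_i\sim\mathcal N(0,\hat S)$ is independent of $u_i$.
\end{itemize}
The covariance matrix of $y_i$ is $\hat\Sigma=\hat L+\hat S$ with $\hat L=\Gamma\Gamma^\top$, and the basic question is when the two summands can be told apart. Put $n:=p-r$. The symmetric matrices of rank $r$ have codimension $n(n+1)/2$, so a count of parameters leaves that many free entries for the noise. For diagonal $\hat S$ this is the \emph{Ledermann bound} $p\le n(n+1)/2$ \cite{ledermann,bekker}. For sparse $\hat S$ it limits the number $\|\hat S\|_0$ of nonzero entries to the order $n^2$.

Practical methods use the trace of $L$ in place of its rank. For diagonal noise the cost of doing so is now known. Saunderson, Chandrasekaran, Parrilo and Willsky \cite{scpw} showed that exactness of minimum trace FA is equivalent to an ellipsoid fitting problem, and also treated known block-diagonal patterns. The sharp threshold $p\sim n^2/4$ for a random factor space was established recently \cite{mw,cptx,ks}. In the diagonal case, therefore, the trace loses a constant factor against the Ledermann bound.

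Much less is known when the noise pattern is arbitrary. The deterministic guarantees for low-rank plus sparse decomposition \cite{cspw,hkz,cjsc,netrapalli} allow at most the order of $p/r$ nonzero entries per row. They give nothing once $r$ exceeds a small fraction of $p$. A constant fraction of nonzero entries is allowed in \cite{clmw} for $r\lesssim p/\log^2p$, but there the pattern must be random and independent of $\hat L$.

Building on \cite{cfz}, Wang, Zhu and Liu \cite{wzl} proposed to combine the trace of $L$ with the $\ell_0$ norm of $S$ and a Kullback--Leibler (KL) misfit. They proved that a minimizer exists and related minimizers to proximal stationary (P-stationary) points. In their simulations the method finds noise patterns that its $\ell_1$ relaxation misses. Further algorithms appear in \cite{wlz1,wlz2}. To our knowledge, it has remained open when the minimizer is the true model.

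We answer this question for a random factor space of any dimension. The method tolerates the order of $n^2/\log(ep/n)$ nonzero noise covariances, and in the worst case no more. For $r\le0.99p$, say, this means a constant fraction of every row, placed arbitrarily. For $n\ll p$ the method falls short of the parameter count by exactly a logarithm, a loss that does not occur for diagonal noise.

The difficulty is that the $\ell_0$ term selects the support after seeing the data, so the trace must work for all supports at once. We obtain this from a lower bound, in the \emph{nuclear} norm, on two-sided Gaussian sketches $X^\top DX$ of all sparse matrices $D$. Such sketches were studied in the entrywise $\ell_1$ norm, for sparse binary $X$, in \cite{dsbn}. The eigenvectors of a sparse matrix need not be sparse, and two tools get around this. A known identity for determinantal sampling \cite{dkm} writes the smoothed spectral projectors of $D$ as averages of projectors onto spans of its columns. Classical complex algebraic geometry then shows that these projectors, and the resolvents of sparse matrices, have small metric entropy.

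\subsection{Organization}
Section~\ref{sec:prob} formulates the problem and states the threshold. Section~\ref{sec:theory} develops the recovery theory. Section~\ref{sec:alg} gives an algorithm and a comparison with the $\ell_1$ relaxation, and Section~\ref{sec:conc} concludes. Two probabilistic lemmas are proved in the appendix.

\subsection{Notation}
We write $\ip AB=\tr(AB^\top)$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_\F$ and $\|\cdot\|_*$, and $\|\cdot\|_{[j]}$ is the sum of the $j$ largest singular values. A symmetric matrix is \emph{$(d,k)$-sparse} if it has at most $d$ nonzero entries in each row and at most $k$ in total. Nets are subsets of the set that they cover, and distances between matrices are measured in $\|\cdot\|_\F$. The letters $c$ and $K$ denote small and large positive absolute constants, whose values may change within a proof. Throughout, $1\le r<p$ and
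\[
n:=p-r,\qquad \nu:=p/n,\qquad k_\star:=n^2/\log(e\nu).
\]

\section{Problem Formulation and the Recovery Threshold}\label{sec:prob}

Let $\check\Sigma=\frac1N\sum_iy_iy_i^\top\succ0$ and $C,\mu>0$. The problem of \cite{wzl} is
\begin{equation}\label{P}
\min_{L\succeq0,\ S\succeq0,\ L+S\succ0}\ \tr L+C\|S\|_0+\mu\,\KL(L+S\,\|\,\check\Sigma),
\end{equation}
where $\KL(\Sigma\|\check\Sigma)=\tr(\Sigma\check\Sigma^{-1})-\log\det(\Sigma\check\Sigma^{-1})-p$. Its population form, corresponding to $N=\mu=\infty$, is
\begin{equation}\label{Ppop}
\min_{L,S\succeq0}\ \tr L+C\|S\|_0\quad\text{s.t.}\quad L+S=\hat\Sigma .
\end{equation}
We also consider the constrained form
\begin{equation}\label{Pcon}
\min_{L,S\succeq0}\ \tr L\quad\text{s.t.}\quad L+S=\hat\Sigma,\quad S\text{ is }(\bar d,\bar k)\text{-sparse}.
\end{equation}

Let $\U$ be uniformly distributed among the $r$-dimensional subspaces of $\R^p$. The range of a loading matrix with i.i.d.\ centered Gaussian entries has this law. A \emph{model on $\U$} is any pair $(\hat L,\hat S)$ such that $\hat L\succeq0$ has range $\U$ and $\hat S\succ0$. The eigenvalues of $\hat L$ are unrestricted, and $\hat S$ may depend on $\hat L$. For a model, let $d$ be the largest number of nonzero entries in a row of $\hat S$, and set
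\[
\ell_{\max}:=\max_i\hat L_{ii},\qquad s_{\min}:=\min_{\hat S_{ij}\ne0}|\hat S_{ij}|,\qquad \omega:=\max\Big\{d,\sqrt{\|\hat S\|_0/n}\Big\}.
\]

\begin{theorem}\label{thm:main}
There are absolute constants $c,K>0$ for which the following claims hold.
\begin{enumerate}
\item With probability at least $1-Ke^{-cn}$, every model on $\U$ with
\begin{equation}\label{sparsity}
\|\hat S\|_0\le c\,k_\star\qquad\text{and}\qquad d\le c\,k_\star/n
\end{equation}
is the unique global minimizer of \eqref{Pcon} with $(\bar d,\bar k)=(ck_\star/n,\,ck_\star)$. It is also the unique global minimizer of \eqref{Ppop} whenever
\begin{equation}\label{window}
K\,\frac{p\,\ell_{\max}}{k_\star}\ \le\ C\ \le\ c\,\frac{s_{\min}}{\omega}.
\end{equation}
\item With probability tending to one as $p\to\infty$, uniformly in $r$, there is a symmetric pattern $\Omega$ that contains the diagonal, has at most $2+Kk_\star/p$ positions per row, and has the following property. Every model on $\U$ with $\supp\hat S\supseteq\Omega$ has a neighborhood that contains no local minimizer of \eqref{P} or \eqref{Ppop}, for any $C$, $\mu$ and $\check\Sigma$. Moreover, if $\bar d\ge2+Kk_\star/p$ and $\bar k\ge2p+Kk_\star$, then no model on $\U$ with diagonal $\hat S$ is a minimizer of \eqref{Pcon}.
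\end{enumerate}
\end{theorem}

\begin{remark}
Since $\|\hat S\|_0\ge p$, Point 1) has content when $p\le ck_\star$, that is, for all $r$ up to $p-O(\sqrt{p\log p})$. In this whole range $|\Omega|=O(k_\star)$, so the two points match up to a constant factor. When $\nu$ is large, $\Omega$ also obeys the row condition in \eqref{sparsity}, so the failure is caused by the total count alone. The neighborhood in Point 2) contains no P-stationary point either, because such points are local minimizers \cite[Theorem~2]{wzl}; the proof of that implication uses only the convexity of the smooth term.
\end{remark}

\begin{remark}
Some row condition is unavoidable. If row $i$ of $\hat S$ has more than $n$ nonzero entries, then some nonzero vector $\hat Lx\in\U$ is supported on them. For small $\tau\neq0$, the matrix $(I+\tau e_ix^\top)\hat L(I+\tau xe_i^\top)$ gives a second decomposition with the same rank and the same noise pattern. Thus the condition $d\le cn/\log(e\nu)$ is optimal up to the logarithm.
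\end{remark}

\begin{remark}\label{rem:window}
For $r\le p/2$, the interval \eqref{window} reads $\ell_{\max}/p\lesssim C\lesssim s_{\min}/d$, and neither end can be improved in order. If $C<\tr\hat L/p^2$, then $(0,\hat\Sigma)$ beats the truth; for i.i.d.\ Gaussian loadings with $r\ge\log p$, this bound is of order $\ell_{\max}/p$. For the other end, let $\mathbf 1_B$ be the indicator vector of a set of $d\ge2$ indices and take
\begin{equation}\label{block}
\hat S=s\,(I+\mathbf 1_B\mathbf 1_B^\top).
\end{equation}
Then $(\hat L+s\mathbf 1_B\mathbf 1_B^\top,\,sI)$ beats the truth as soon as $C>s/(d-1)$.
\end{remark}

Recovery persists for the sample problem \eqref{P}, whose minimum is attained by \cite[Theorem~1]{wzl}.

\begin{theorem}\label{thm:sample}
On the event of Theorem~\ref{thm:main}, Point 1), fix a model and a penalty satisfying \eqref{sparsity} and \eqref{window}. Let $N\ge144p$, $\mu\ge60\nu\|\hat\Sigma\|$, and
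\[
\xi:=132\,\nu\sqrt{p/N}\,\tr\hat\Sigma+900\,\nu^2\|\hat\Sigma\|_\F^2/\mu .
\]
With probability at least $1-2e^{-p}$ over the samples, every global minimizer $(L^*,S^*)$ of \eqref{P} has the following properties. The supports of $S^*$ and $\hat S$ differ in at most $2\xi/C$ positions. If $\xi<C/2$, they coincide and
\[
\max\{\|L^*-\hat L\|_\F,\ \|S^*-\hat S\|_\F\}\le K\xi .
\]
If, in addition, the $r$th largest eigenvalue of $\hat L$ exceeds $2K\xi$, then exactly $r$ eigenvalues of $L^*$ exceed $K\xi$.
\end{theorem}

\section{Recovery Theory}\label{sec:theory}

We realize $\U^\perp$ as the range of a $p\times n$ matrix $X$ with i.i.d.\ $\mathcal N(0,1/n)$ entries, and we put $G:=XX^\top-I$. The size of a symmetric perturbation $D$ is measured by the norm
\begin{equation}\label{norm}
\|D\|_{(n)}:=\max\{\ip DM:\ M=M^\top,\ \|M\|\le1,\ \|M\|_\F^2\le n\},
\end{equation}
which satisfies $\|D\|_\F\le\|D\|_{(n)}\le\|D\|_*$.

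\subsection{Growth of the trace along sparse directions}

The following result is the core of the article.

\begin{theorem}\label{thm:growth}
There are absolute constants $a,c_0\in(0,1)$ and $K$ such that, with $m:=\lfloor c_0k_\star/n\rfloor$, the following holds with probability at least $1-Ke^{-c_0n}$. Every $(m,mn)$-sparse symmetric $D$ satisfies
\begin{equation}\label{rip}
\|X^\top DX\|_*\ge2a\|D\|_{(n)},\qquad|\ip DG|\le a\|D\|_{(n)} .
\end{equation}
Furthermore, if $Y\succeq0$ and $D+Y$ is positive semidefinite on $\U^\perp$, then
\begin{equation}\label{growth}
\tr D+18\,\nu\tr Y\ge a\|D\|_{(n)} .
\end{equation}
\end{theorem}

The case $m=0$ is trivial, so we assume $m\ge1$. In particular $n\ge1/c_0$. The proof rests on four lemmas, for which we need some definitions. For symmetric $D$ and $s>0$, let
\[
E_s:=D^2(D^2+s^2I)^{-1},\qquad\psi_D(s):=\tr E_s .
\]
Let $\beta(x):=x$ for $|x|\le1$ and $\beta(x):=1/x$ otherwise, and note that $\beta(x)^2\le2x^2/(1+x^2)$. Let $\mathcal P_j$ be the set of orthogonal projectors onto $j$-dimensional subspaces of $\R^p$ that are spanned by vectors with at most $m$ nonzero entries. Finally, let
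\[
\mathcal T:=\{\beta(D):\ D=D^\top,\ \|D\|_0\le mn,\ \psi_D(1)\le n\}.
\]

The spanning vectors may be nearly dependent, and $D$ may be arbitrarily large. Hence a net in the parameters does not give a net of $\mathcal P_j$ or $\mathcal T$. General covering bounds for real algebraic sets \cite{zk} contain a logarithm of the ambient dimension, which we cannot afford. We avoid it by passing to complex varieties.

\begin{lemma}\label{lem:entropy}
Let $0<\rho\le1$. The set $\mathcal P_j$ has a $\rho\sqrt j$-net of size at most $\big(\frac{6ep}{\rho m}\big)^{2jm}$. The set $\mathcal T$ has a $\pi\rho\sqrt n$-net of size at most $\big(\frac{6ep^2}{\rho mn}\big)^{2mn}$.
\end{lemma}

\begin{proof}
We use two classical facts.
\begin{itemize}
\item The two-homogeneous B\'ezout theorem \cite{ms}: a system of $k+l$ polynomial equations in $(z,y)\in\mathbb C^k\times\mathbb C^l$, each of degree at most $2$ in $z$ and at most $1$ in $y$, has at most $2^k\binom{k+l}{k}$ isolated solutions.
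\item The Lelong--Stoll volume bounds \cite{chirka}: let $V$ be an irreducible complex affine variety of dimension $k$, and let $v_k$ be the volume of the unit ball of $\mathbb C^k$. The $2k$-dimensional volume of $V$ inside a ball of radius $R$ is at most $\deg(V)\,v_kR^{2k}$. It is at least $v_kR^{2k}$ if the center lies on $V$.
\end{itemize}
Let $A(z)$ be a $q\times q$ matrix of polynomials of degree at most $2$ in $z\in\mathbb C^k$, with $\det A\not\equiv0$. Let $\Phi(z,Y)$ be a polynomial map of degree at most $2$ in $z$ and at most $1$ in $Y\in\mathbb C^{q\times q}$. We claim that any set of values of $z\mapsto\Phi(z,A(z)^{-1})$ that lies in a ball of radius $R$ has a $\rho R$-net of size at most
\begin{equation}\label{cover}
2^k\binom{q^2+k}{k}(3/\rho)^{2k}.
\end{equation}

The Zariski closure $V$ of the image is irreducible, of dimension at most $k$. Restricting $z$ to a generic affine subspace of dimension $\dim V$ does not change $V$, and \eqref{cover} increases with $k$. So we may assume $\dim V=k\ge1$. The fibers over a dense Zariski-open subset of $V$ are then finite and nonempty. A generic affine subspace $\mathcal H$ of codimension $k$ meets $V$ in $\deg V$ points, all in that subset. Hence the system
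\[
A(z)Y=I,\qquad\Phi(z,Y)\in\mathcal H
\]
of $q^2+k$ equations has finitely many solutions, and at least $\deg V$ of them. B\'ezout's theorem gives $\deg V\le2^k\binom{q^2+k}k$. Now take a $\rho R$-separated subset of the given set. The open balls of radius $\rho R/2$ about its points are disjoint and lie in a ball of radius $3R/2$. By the volume bounds there are at most $\deg(V)(3/\rho)^{2k}$ points. A maximal separated subset is a net, which proves the claim.

For $\mathcal P_j$, fix supports of size $m$ for the columns of a $p\times j$ matrix $B$. There are at most $(ep/m)^{jm}$ choices. Apply the claim with $z=B$, $k=jm$, $A=B^\top B$, $\Phi=BYB^\top$ and $R=\sqrt j$, and use $\binom{j^2+jm}{jm}\le(2ep/m)^{jm}$.

For $\mathcal T$, fix a support of size $k=mn$ for $D$. There are at most $(ep^2/k)^k$ choices. Apply the claim with $z=D$, $A=D-\mathrm iI$ and $\Phi=Y$. For real symmetric $D$ we have $\|(D-\mathrm iI)^{-1}-\mathrm iI\|_\F^2=\psi_D(1)$, so we may take $R=\sqrt n$. Since $\binom{p^2+k}k\le(2ep^2/k)^k$, the resolvents have a $\rho\sqrt n$-net of the stated size.

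It remains to pass from resolvents to $\beta$. The function $\theta\mapsto\beta(\tan\theta)$ extends to a $\pi$-periodic $2$-Lipschitz function. For $x=\tan\theta$ and $x'=\tan\theta'$, this gives
\[
|\beta(x)-\beta(x')|\le\pi|\sin(\theta-\theta')|=\pi\,|(x-\mathrm i)^{-1}-(x'-\mathrm i)^{-1}|.
\]
If $D$ and $D'$ have orthonormal eigenpairs $(\lambda_i,v_i)$ and $(\lambda'_l,v'_l)$, then for every function $f$,
\[
\|f(D)-f(D')\|_\F^2=\sum_{i,l}|f(\lambda_i)-f(\lambda'_l)|^2(v_i^\top v'_l)^2 .
\]
Therefore $\|\beta(D)-\beta(D')\|_\F$ is at most $\pi$ times the distance between the two resolvents.
\end{proof}

Combined with Gaussian concentration, these nets give uniform estimates.

\begin{lemma}\label{lem:uniform}
There is an absolute constant $c_1\in(0,1]$ with the following property. Let $\epsilon\in(0,1)$, and let $c_0$ be sufficiently small in terms of $\epsilon$. With probability at least $1-Ke^{-c_0n}$, we have $\|X\|^2\le9\nu$ and
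\begin{equation}\label{head}
\|PGP\|_*\le\epsilon j+3j^{3/2}/\sqrt n\qquad\text{for all }j\text{ and all }P\in\mathcal P_j .
\end{equation}
On the same event, for all $T\in\mathcal T$ and $j\le n$, the matrix $Z=X^\top TX$ satisfies
\begin{subequations}\label{tail}
\begin{align}
|\tr Z-\tr T|&\le\epsilon n,\label{tail1}\\
\|Z\|_*&\ge c_1\|T\|_{(n)}-\epsilon n,\label{tail2}\\
\|Z\|_{[j]}&\le\tfrac jn|\tr T|+\sqrt{2j}\,\|T\|_\F+\epsilon n.\label{tail3}
\end{align}
\end{subequations}
\end{lemma}

The proof is deferred to the appendix. The next lemma carries \eqref{head} over to the eigenspaces of a sparse matrix. The identity \eqref{dpp} in its proof is known \cite{dkm}, and we include the short derivation.

\begin{lemma}\label{lem:dpp}
Assume \eqref{head}. Let $D$ be symmetric with at most $m$ nonzero entries per row. Let $F_s$ be its spectral projector for the eigenvalues of modulus larger than $s>0$. Then
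\[
\|F_sGF_s\|_*\le8\,\psi_D(s)\Big(\epsilon+3\sqrt{(1+2\psi_D(s))/n}\Big).
\]
\end{lemma}

\begin{proof}
By scaling we may take $s=1$. Write $\psi=\psi_D(1)$. For a set $J$ of indices, let $D_J$ consist of the corresponding columns of $D$, and let $P_J$ project onto their span. Draw $J$ with probability proportional to $\det(D_J^\top D_J)$. Because
\[
\sum_Jx^{|J|}\det(D_J^\top D_J)=\det(I+xD^2),
\]
the size $|J|$ is distributed as a sum of independent Bernoulli variables with total mean $\psi$. The same expansion for the matrix $[D,\,y]$, with $x=1$, gives
\[
\det(I+D^2+yy^\top)=\sum_J\det(D_J^\top D_J)\big(1+y^\top(I-P_J)y\big).
\]
The left side equals $\det(I+D^2)\,(1+y^\top(I+D^2)^{-1}y)$. As $y\in\R^p$ is arbitrary,
\begin{equation}\label{dpp}
\E P_J=E_1 .
\end{equation}

Let $J'$ be an independent copy of $J$, and let $P=P_{J\cup J'}$. Then $E_1GE_1=\E[P_J(PGP)P_{J'}]$. The range of $P$ is spanned by at most $j:=|J|+|J'|$ columns of $D$, and
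\[
\E j=2\psi,\qquad \E j^{3/2}\le(\E j\cdot\E j^2)^{1/2}\le2\psi\sqrt{1+2\psi}.
\]
So \eqref{head} yields $\|E_1GE_1\|_*\le2\psi\big(\epsilon+3\sqrt{(1+2\psi)/n}\big)$. Finally, $F_1=BE_1=E_1B$ for a matrix $B$ with $\|B\|\le2$, which costs a factor $4$.
\end{proof}

The last lemma rules out cancellation between eigenvalues of different signs and sizes.

\begin{lemma}\label{lem:gs}
Let $H=\sum_{i\le j}\sigma_iw_iv_iv_i^\top$ with orthonormal $v_i$, signs $\sigma_i$, and $w_1\ge\dots\ge w_j\ge w_{j+1}:=0$. Let $G_l:=[v_i^\top Gv_{i'}]_{i,i'\le l}$ and $\zeta:=\sum_{l\le j}(w_l-w_{l+1})\|G_l\|_*$. Then
\[
|\ip HG|\le\zeta,\qquad\|X^\top HX\|_*\ge\tfrac12\|H\|_*-4\zeta .
\]
\end{lemma}

\begin{proof}
The first bound follows from $H=\sum_l(w_l-w_{l+1})\sum_{i\le l}\sigma_iv_iv_i^\top$.

For the second, put $z_i=(X^\top v_i,0)\in\R^{n+j}$ and $\tilde z_i=z_i+e_{n+i}/\sqrt8$. Apply the Gram--Schmidt process to $\tilde z_1,\dots,\tilde z_j$, obtaining orthonormal vectors $o_i$ and pivots $\varrho_i=o_i^\top\tilde z_i>0$. Coordinate $n+i$ of $o_i$ equals $1/(\sqrt8\varrho_i)$, so
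\[
(o_i^\top z_i)^2=\big(\varrho_i-\tfrac1{8\varrho_i}\big)^2\ge\varrho_i^2-\tfrac14\ge\tfrac34+\log\varrho_i^2 .
\]
The matrix $M=\sum_i\sigma_io_io_i^\top$ has norm at most one, and Bessel's inequality gives
\[
\sigma_iz_i^\top Mz_i\ge2(o_i^\top z_i)^2-\|z_i\|^2\ge\tfrac32+2\log\varrho_i^2-\|z_i\|^2=:\alpha_i .
\]
Hence $\|X^\top HX\|_*\ge\sum_iw_i\alpha_i$. The Gram matrix of $\tilde z_1,\dots,\tilde z_l$ is $\frac98I+G_l$, and its determinant is $\prod_{i\le l}\varrho_i^2$. With $x\ge-1$ running over the eigenvalues of $G_l$, we obtain
\[
\sum_{i\le l}\alpha_i=\frac l2+\sum_x\big(2\log(\tfrac98+x)-x\big)\ge\frac l2-4\|G_l\|_* .
\]
For $x\in[-1,0]$ we used $\log(\frac98+x)\ge x\log9$, which follows from concavity. Summation by parts finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
Fix the absolute constants
\[
a=c_1/8,\qquad\eta=c_1/1100,\qquad t_0=e^{2/\eta},\qquad\epsilon=\eta/t_0^2 .
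\]
Take $c_0\le1/t_0$ small enough for Lemma~\ref{lem:uniform}, and work on the event of that lemma. Let $D\ne0$ be $(m,mn)$-sparse with eigenvalues $\lambda_i$. Normalize it so that $\|D\|_{(n)}=n$, and write $\psi=\psi_D$.

\emph{Step 1: choice of a scale.} The matrix $M=D(I+D^2)^{-1/2}$ has $\|M\|\le1$ and $\|M\|_\F^2=\psi(1)$. By \eqref{norm},
\[
\psi(1)\le\ip DM\le\max\{n,\sqrt{n\psi(1)}\},
\]
which forces $\psi(1)\le\ip DM\le n$. Since $\ip DM=\sum_i\lambda_i^2(1+\lambda_i^2)^{-1/2}$, termwise comparison gives
\begin{equation}\label{psi}
s\psi(s)\le n\quad(s\ge1),\qquad\int_1^\infty\psi(s)\,ds=\sum_i|\lambda_i|\arctan|\lambda_i|\le\frac\pi2\ip DM\le2n .
\end{equation}
The interval $[t_0,t_0^2]$ has measure $2/\eta$ with respect to $ds/s$. It therefore contains a point $t$ with $t\psi(t)\le\eta n$. We split
\[
D=H+T,\qquad T:=t\,\beta(D/t).
\]
The eigenvalues of $H$ are $\sign(\lambda_i)w(|\lambda_i|)$, where $w(s)=s-t^2/s$ for $s>t$ and $w(s)=0$ otherwise. The rank $j$ of $H$ and the matrix $T$ satisfy
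\begin{equation}\label{split}
j\le2\psi(t)\le n/4,\qquad\|T\|_\F^2\le2t^2\psi(t),\qquad\sqrt{2j}\,\|T\|_\F\le3\eta n .
\end{equation}

\emph{Step 2: the large eigenvalues.} For $s\ge t$, \eqref{psi} and $n\ge t_0$ give $(1+2\psi(s))/n\le3/t_0$. Also $3\sqrt{3/t_0}\le\eta$. Lemma~\ref{lem:dpp} thus yields $\|F_sGF_s\|_*\le16\eta\psi(s)$. Since $0\le w'\le2$, the quantity $\zeta$ of Lemma~\ref{lem:gs} is
\[
\zeta=\int_t^\infty w'(s)\|F_sGF_s\|_*\,ds\le64\eta n .
\]
It follows that
\begin{equation}\label{Hbounds}
|\ip HG|\le64\eta n,\qquad\|X^\top HX\|_*\ge\tfrac12\|H\|_*-256\eta n .
\end{equation}

\emph{Step 3: the remainder.} We have $T/t\in\mathcal T$ and $t\epsilon\le\eta$. So \eqref{tail} holds for $T$ and $Z=X^\top TX$, with $\eta$ in place of $\epsilon$. In particular $|\ip TG|\le\eta n$ and $|\tr T|\le\|Z\|_*+\eta n$. By \eqref{tail3} and \eqref{split},
\begin{equation}\label{kyfan}
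\|Z\|_{[j]}\le\tfrac14\|Z\|_*+5\eta n .
\end{equation}

\emph{Step 4: conclusion.} Steps 2 and 3 give $|\ip DG|\le65\eta n\le an$. By Mirsky's inequality \cite{bhatia}, the nuclear distance between two matrices is at least the $\ell_1$ distance between their ordered singular values. Apply it to $X^\top HX$, which has rank at most $j$, and $-Z$. With \eqref{Hbounds}, \eqref{kyfan} and \eqref{tail2},
\begin{align*}
\|X^\top DX\|_*&\ge\|X^\top HX\|_*+\|Z\|_*-2\|Z\|_{[j]}\\
&\ge\tfrac12\|H\|_*+\tfrac{c_1}2\|T\|_{(n)}-267\eta n\ \ge\ \big(\tfrac{c_1}2-267\eta\big)n\ \ge\ 2an .
\end{align*}
This proves \eqref{rip}. If $Y\succeq0$ and $X^\top(D+Y)X\succeq0$, then
\[
\|X^\top DX\|_*\le\tr\big(X^\top(D+Y)X\big)+\tr(X^\top YX)\le\tr D+\ip DG+18\nu\tr Y,
\]
and \eqref{growth} follows from \eqref{rip}.
\end{proof}

\subsection{Global optimality below the threshold}

A competitor in \eqref{Ppop} need not be sparse. The next lemma shows that the penalty on its dense rows outweighs the trace that they can save.

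\begin{lemma}\label{lem:basic}
Work on the event of Theorem~\ref{thm:growth}. Let $(\hat L,\hat S)$ be a model on $\U$ with $d\le m/16$ and $\|\hat S\|_0\le mn/16$, and assume
\begin{equation}\label{window2}
304\,\nu\,\ell_{\max}/m\le C\le a\,s_{\min}/(3\omega).
\end{equation}
For $L\succeq0$ and symmetric $S$, put $k_+=|\supp S\setminus\supp\hat S|$, $k_-=|\supp\hat S\setminus\supp S|$, and
\[
\Delta:=\tr(L-\hat L)+C(k_+-k_-),\qquad W:=L+S-\hat\Sigma .
\]
Then $\Delta+19\nu\|W\|_*\ge\frac C2(k_++k_-)$. If $k_+=0$, then also $\Delta+19\nu\|W\|_*\ge\frac a2\|S-\hat S\|_\F$.
\end{lemma}

\begin{proof}
\emph{Case 1}: $k_+>mn/2$. Here $k_-\le k_+/8$, and \eqref{window2} gives $\tr\hat L\le p\,\ell_{\max}\le Ck_+/152$. Since $\tr L\ge0$,
\[
\Delta-\tfrac C2(k_++k_-)\ge Ck_+\big(\tfrac12-\tfrac3{16}-\tfrac1{152}\big)\ge0 .
\]

\emph{Case 2}: $k_+\le mn/2$. Let $B$ be the set of rows that contain more than $m/2$ positions of $\supp S\setminus\supp\hat S$, so that $|B|\le2k_+/m$. Let $\Pi'$ be the coordinate projector onto $B$, and let $\Pi=I-\Pi'$. The matrix $D=\Pi(\hat S-S)\Pi$ is $(m,mn)$-sparse, and
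\[
0\preceq\Pi L\Pi=\Pi\hat L\Pi+D+\Pi W\Pi .
\]
For $x\in\U^\perp$ we have $\hat L^{1/2}\Pi x=-\hat L^{1/2}\Pi'x$. Hence \eqref{growth} applies with $Y=\Pi'\hat L\Pi'+\Pi(W^2)^{1/2}\Pi$, whose trace is at most $\ell_{\max}|B|+\|W\|_*$. Also $\tr(L-\hat L)\ge\tr D-\|W\|_*-\ell_{\max}|B|$, because $L$ has a nonnegative diagonal. Using the lower bound in \eqref{window2}, we obtain
\begin{equation}\label{b1}
\tr(L-\hat L)+19\nu\|W\|_*\ge a\|D\|_{(n)}-19\nu\ell_{\max}|B|\ge a\|D\|_{(n)}-\tfrac18Ck_+ .
\end{equation}

Among the $k_-$ lost positions, at most $2d|B|\le k_+/4$ lie in a row or column of $B$. Let $M$ equal $\sign\hat S_{ij}$ on the other lost positions and zero elsewhere. Then $\|M\|\le d$ and $\|M\|_\F^2\le\|\hat S\|_0$, so $M/\omega$ is admissible in \eqref{norm}. On the support of $M$ we have $D_{ij}=\hat S_{ij}$. Thus $s_{\min}(k_--k_+/4)\le\ip DM\le\omega\|D\|_{(n)}$, and the upper bound in \eqref{window2} gives
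\begin{equation}\label{b2}
\tfrac32Ck_-\le\tfrac a2\|D\|_{(n)}+\tfrac38Ck_+ .
\end{equation}
Combining \eqref{b1} and \eqref{b2},
\[
\Delta+19\nu\|W\|_*\ge\tfrac C2(k_++k_-)+\tfrac a2\|D\|_{(n)} .
\]
If $k_+=0$, then $B$ is empty and $D=\hat S-S$, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Point 1)]
Take $c\le\min\{c_0/32,\,a/3\}$ and $K\ge608/c_0$, and work on the event of Theorem~\ref{thm:growth}. If a model satisfies \eqref{sparsity}, then $ck_\star/n\ge d\ge1$. Hence $m\ge c_0k_\star/(2n)\ge16ck_\star/n$.

Let $(L,S)$ be feasible for \eqref{Pcon}. Then $D=\hat S-S=L-\hat L$ is $(m,mn)$-sparse and positive semidefinite on $\U^\perp$. By \eqref{growth} with $Y=0$, we have $\tr L>\tr\hat L$ unless $D=0$.

Next, \eqref{window} implies \eqref{window2}. For a feasible point of \eqref{Ppop}, Lemma~\ref{lem:basic} applies with $W=0$, and $\Delta$ is the excess of the objective over its value at the truth. If $\Delta\le0$, the first assertion of the lemma gives $k_+=0$, and the second gives $S=\hat S$.
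\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Put $\delta=6\sqrt{p/N}\le1/2$. By fact (G1) of the appendix, with probability at least $1-2e^{-p}$,
\[
(1-\delta)\hat\Sigma\preceq\check\Sigma\preceq(1+\delta)\hat\Sigma ,
\]
and then $\|\check\Sigma-\hat\Sigma\|_*\le\delta\tr\hat\Sigma$. The pair $(\check\Sigma-(1-\delta)\hat S,\,(1-\delta)\hat S)$ is feasible for \eqref{P} and has zero misfit. Let $\Sigma^*=L^*+S^*$, and define $\Delta$ and $W$ from $(L^*,S^*)$ as in Lemma~\ref{lem:basic}. Comparison with this pair gives
\begin{equation}\label{s1}
\Delta+\mu\KL(\Sigma^*\|\check\Sigma)\le2\delta\tr\hat\Sigma .
\end{equation}

Choose a symmetric $J$ with $\|J\|\le1$ and $\ip J{\Sigma^*-\check\Sigma}=\|\Sigma^*-\check\Sigma\|_*$. Put $\theta=20\nu/\mu$, $M=\theta\check\Sigma^{1/2}J\check\Sigma^{1/2}$ and $R=\check\Sigma^{-1/2}\Sigma^*\check\Sigma^{-1/2}$. Then $\|M\|\le1/2$ and $\|M\|_\F\le\theta\|\check\Sigma\|_\F\le\frac32\theta\|\hat\Sigma\|_\F$. Minimizing over $R\succ0$, we find
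\begin{align*}
\KL(\Sigma^*\|\check\Sigma)-\theta\|\Sigma^*-\check\Sigma\|_*&=\tr\big((I-M)R\big)-\log\det R-p+\tr M\\
&\ge\log\det(I-M)+\tr M\ \ge\ -\|M\|_\F^2 .
\end{align*}
Together with \eqref{s1}, this yields $\Delta+20\nu\|W\|_*\le\xi$.

Lemma~\ref{lem:basic} now gives $k_++k_-\le2\xi/C$. If $\xi<C/2$, then $k_+=k_-=0$ and $\frac a2\|S^*-\hat S\|_\F+\nu\|W\|_*\le\xi$. Since $L^*-\hat L=\hat S-S^*+W$, both errors are at most $2\xi/a$. The claim about eigenvalues follows from Weyl's inequality.
\end{proof}

\subsection{Failure above the threshold}

The logarithm entered Theorem~\ref{thm:growth} through a union bound, but it cannot be removed. A pattern may pair up rows of $X$ whose inner products exceed the typical size by a factor of order $\sqrt{\log(e\nu)}$. About $k_\star$ such pairs suffice to produce a direction along which the trace decreases.

\begin{lemma}\label{lem:descent}
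With probability tending to one as $p\to\infty$, uniformly in $r$, there is a symmetric $D$ with nonzero diagonal entries and at most $2+Kk_\star/p$ nonzero entries per row such that $X^\top DX\succ0$ and $\tr D<0$.
\end{lemma}

The construction is given in the appendix.

\begin{proof}[Proof of Theorem~\ref{thm:main}, Point 2)]
Let $\Omega=\supp D$ with $D$ from Lemma~\ref{lem:descent}, and let $(\hat L,\hat S)$ be a model on $\U$. The matrix $\hat L$ is positive definite on $\U$ and has kernel $\U^\perp$, on which $D$ is positive definite. By a Schur complement, there is $\tau>0$ with $\hat L+\tau D\succ0$ and $\hat S-\tau D\succ0$. If $\hat S$ is diagonal, this pair is feasible for \eqref{Pcon} with the stated budgets and has a smaller trace.

Now suppose that $\supp\hat S\supseteq\Omega$. The conditions $L+\tau D\succ0$, $S-\tau D\succ0$ and $\supp S\supseteq\Omega$ define a neighborhood of $(\hat L,\hat S)$. From any feasible point in it, move to $(L+\tau'D,\,S-\tau'D)$ with $0<\tau'\le\tau$. The new point is feasible and has the same sum. Its support is no larger, and its trace is strictly smaller. Hence $(L,S)$ is not a local minimizer.
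\end{proof}

\section{Numerical Algorithm}\label{sec:alg}

\subsection{Hard thresholding for \eqref{Ppop}}

Theorem~\ref{thm:main} shows that trace minimization succeeds on the true support, however that support depends on $\hat L$. This suggests Algorithm~\ref{alg}, which solves at most $p^2$ semidefinite programs.

\begin{algorithm}
\caption{Thresholded trace minimization for \eqref{Ppop}}\label{alg}
\begin{algorithmic}[1]
\Require $\hat\Sigma$, $C$.
\For{each $\theta\in\{0\}\cup\{|\hat\Sigma_{ij}|:i\ne j\}$}
\State Set $\Omega_\theta=\{(i,j):i=j\text{ or }|\hat\Sigma_{ij}|>\theta\}$.
\State Minimize $\tr L$ over $L,S\succeq0$ with $L+S=\hat\Sigma$ and $\supp S\subseteq\Omega_\theta$.
\EndFor
\State \Return the computed pair with the least value of $\tr L+C\|S\|_0$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:alg}
On the event of Theorem~\ref{thm:main}, Point 1), assume \eqref{sparsity} and \eqref{window}. If $s_{\min}>2\max_{i\ne j}|\hat L_{ij}|$, then Algorithm~\ref{alg} returns $(\hat L,\hat S)$. If $\Gamma$ has i.i.d.\ standard Gaussian entries and $r\ge\log p$, then with probability $1-o(1)$ this extra condition is automatic whenever $d\ge K'\sqrt{(np/r)\log p}$, where $K'$ is an absolute constant.
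\end{proposition}

\begin{proof}
Under the extra condition, every off-diagonal entry of $\hat\Sigma$ on $\supp\hat S$ is larger in modulus than every entry outside it. So $\Omega_\theta=\supp\hat S$ for some $\theta$ in the loop. For this $\theta$ the program returns the truth, by the claim about \eqref{Pcon}. The last line selects it, by the claim about \eqref{Ppop}.

For Gaussian loadings, (G4) and a union bound give $\ell_{\max}\ge r/2$ and $\max_{i\ne j}|\hat L_{ij}|\le K\sqrt{r\log p}$ with probability $1-o(1)$. By \eqref{window} and $k_\star\le p\sqrt{np}$, we have $s_{\min}\ge d\,p\,\ell_{\max}/k_\star\ge dr/(2\sqrt{np})$. This exceeds $2K\sqrt{r\log p}$ when $K'>4K$.
\end{proof}

\subsection{Comparison with the $\ell_1$ relaxation}

Replace $\|S\|_0$ in \eqref{P} or \eqref{Ppop} by $\|S\|_1=\sum_{i,j}|S_{ij}|$. The argument behind Welch's bound \cite{welch} limits what the resulting convex problem can output, for every factor space.

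\begin{proposition}\label{prop:l1}
Let $(L^*,S^*)$ minimize the $\ell_1$ problem, for any data and any $C,\mu>0$. Suppose that $L^*$ has rank at least $r$, that $S^*\succ0$, and that $S^*$ has a $d\times d$ principal submatrix with positive entries. Then $(d-1)^2r\le n(p-1)$.
\end{proposition}

\begin{proof}
Keep $L^*+S^*$ fixed and vary $L$. The constraint $S\succeq0$ is inactive. So there is a symmetric subgradient $Z$ of $\|\cdot\|_1$ at $S^*$ such that $M=I-CZ\succeq0$ and $ML^*=0$. Testing $M$ on the indicator vector of the positive block gives $1-C\ge(d-1)C$. The matrix $M$ has rank at most $n$, diagonal entries $1-C$, and off-diagonal entries of modulus at most $C$. The inequality $(\tr M)^2\le n\|M\|_\F^2$ therefore gives $r(1-C)^2\le n(p-1)C^2$. The two inequalities together prove the claim.
\end{proof}

The hypotheses on $(L^*,S^*)$ are open conditions. For the noise \eqref{block}, the $\ell_1$ solution thus stays away from the truth once $d>1+\sqrt{np/r}$, regardless of $s$, the sample size and the tuning. In contrast, if $p\le ck_\star/2$ and $s$ is large enough, the $\ell_0$ problem recovers blocks up to the order $n/\log(e\nu)$. At $r=p/2$ the two limits are of order $\sqrt p$ and $p$. This gives a rigorous counterpart to the advantage observed in the simulations of \cite{wzl}. The second claim of Proposition~\ref{prop:alg} applies as soon as $d$ exceeds the $\ell_1$ limit by a factor of order $\sqrt{\log p}$.

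\section{Conclusion}\label{sec:conc}

We have shown that, for a random factor space and arbitrary noise patterns, $\ell_0$ Factor Analysis has a recovery threshold of order $(p-r)^2/\log(ep/(p-r))$ nonzero noise covariances. Below it, and under the stated conditions on the rows and the penalty, the global minimizer is the true model, and finitely many samples reveal the noise pattern and the number of factors. Above it, some noise patterns defeat the method for every choice of tuning parameters.

Several questions remain open. We have not determined the leading constant of the threshold, or whether the logarithm is needed in the row condition. The sample size in Theorem~\ref{thm:sample} is not claimed to be optimal. Finally, the guarantee for Algorithm~\ref{alg} covers only part of the region in which the global minimizer is exact.

\appendix

We recall four standard facts \cite{ds,ledoux,vershynin}.
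\begin{itemize}
\item[(G1)] For $u\ge v$, the singular values of a $u\times v$ standard Gaussian matrix lie within $\sqrt v+t$ of $\sqrt u$ with probability at least $1-2e^{-t^2/2}$.
\item[(G2)] If $f$ is $\kappa$-Lipschitz, then $\Prob(f(X)>\E f(X)+u)\le e^{-nu^2/(2\kappa^2)}$. If $f$ is $\kappa$-Lipschitz only on a set $\mathcal K$, and $\Prob(X\in\mathcal K,\,f(X)\le y)\ge1/2$, then Gaussian isoperimetry gives
\[
\Prob(f(X)>y+u)\le\Prob(X\notin\mathcal K)+e^{-nu^2/(2\kappa^2)} .
\]
\item[(G3)] For locally Lipschitz $f$, we have $\operatorname{Var}f(X)\le\frac1n\E\|\nabla f(X)\|_\F^2$.
\item[(G4)] For a standard Gaussian vector $g$ and symmetric $B$, we have $\log\E e^{\theta(g^\top Bg-\tr B)}\le2\theta^2\|B\|_\F^2$ when $|\theta|\,\|B\|\le1/4$.
\end{itemize}
We use the following consequence of (G4). Let $W$ be a random symmetric $n\times n$ matrix. Suppose that, for each unit vector $v$, the moment generating function of $v^\top Wv$ is at most that of $(g^\top Bg-\tr B)/n$. A Chernoff bound over a $\frac14$-net of the sphere, of size at most $9^n$, then gives
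\begin{equation}\label{opnorm}
\Prob\Big(\|W\|>Ku\big(\|B\|_\F/\sqrt n+\|B\|\big)\Big)\le2e^{-un}\qquad(u\ge1).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
Since $n\ge1/c_0$, we may assume that $n$ is large in terms of $\epsilon$. By (G1), $\|X\|^2\le9\nu$, and hence $\|G\|\le9\nu$, with probability at least $1-2e^{-p/2}$.

Take the nets of Lemma~\ref{lem:entropy} with $\rho=\epsilon/(130\nu)$. We have $m\le c_0n/\log(e\nu)$ and $p/m\le2\nu\log(e\nu)/c_0$. So the logarithms of the two net sizes are at most $\chi nj$ and $\chi n^2$, where
\[
\chi=2c_0\big(4+\log(K/(\epsilon c_0))\big).
\]
Choose $c_0$ so small that $\chi\le\epsilon^2/10^4$.

\emph{The projectors.} Fix $P\in\mathcal P_j$. Since $\E\|PGP\|_\F^2=j(j+1)/n$, we have $\E\|PGP\|_*^2\le2j^3/n$. Thus $\|PGP\|_*\le3j^{3/2}/\sqrt n$ with probability at least $7/9$. The function $X\mapsto\|PGP\|_*$ is $4\sqrt j$-Lipschitz on $\{\|PX\|_F\le2\sqrt j\}$, and the complement of this set has probability at most $e^{-nj/2}$. By (G2),
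\[
\Prob\big(\|PGP\|_*>3j^{3/2}/\sqrt n+\epsilon j/2\big)\le2e^{-\epsilon^2nj/128}.
\]
Take a union bound over the nets and over $j\ge1$. Passing from $P$ to a nearest net point $P'$ changes $\|PGP\|_*$ by at most $2\|G\|\sqrt j\,\|P-P'\|_\F\le18\nu\rho j\le\epsilon j/2$. This proves \eqref{head}.

\emph{Concentration on $\mathcal T$.} Fix $T\in\mathcal T$, so that $\|T\|_\F^2\le2n$. Let $\phi$ be the trace or one of the norms $\|\cdot\|_{[j]}$ with $j\le n$, and put $f_T(X)=\phi(X^\top TX)$. Each $\phi$ is $1$-Lipschitz in the nuclear norm, so
\[
|f_T(X)-f_T(X')|\le(\|TX\|_\F+\|TX'\|_\F)\,\|X-X'\|_\F .
\]
By (G3), $\operatorname{Var}f_T\le4\|T\|_\F^2/n\le8$. Thus $|f_T-\E f_T|\le6$ with probability at least $7/9$. Moreover, $f_T$ is $6\sqrt n$-Lipschitz on $\{\|TX\|_\F\le3\sqrt n\}$, whose complement has probability at most $e^{-n^2/2}$. By (G2),
\[
\Prob\big(|f_T-\E f_T|>6+\epsilon n/8\big)\le3e^{-\epsilon^2n^2/4608}.
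\]
Take a union bound over the net and the $n+1$ functions $\phi$. For $T,T'\in\mathcal T$ we have $|f_T-f_{T'}|\le\|X\|_\F\|(T-T')X\|_\F$. This is at most $9\nu\sqrt n\,\|T-T'\|_\F$ on our event, and its expectation is at most $\sqrt p\,\|T-T'\|_\F$. Passing to the net therefore costs at most $10\pi\nu\rho n\le\epsilon n/4$. We conclude that $|f_T-\E f_T|\le\epsilon n/2$ for all $T\in\mathcal T$ and all $\phi$.

\emph{The expectations.} For fixed symmetric $M$, put $W_M=X^\top MX-\frac{\tr M}nI$. An entrywise computation gives $\E W_M=0$ and
\[
\E\ip{X^\top TX}{W_M}=\E\ip{W_T}{W_M}=(1+1/n)\ip TM .
\]
The first identity yields \eqref{tail1}. Taking $M=T$ gives $\E\|W_T\|_{[j]}\le\sqrt{2j}\,\|T\|_\F$, which yields \eqref{tail3}.

Finally, let $M$ attain the maximum in the definition of $\|T\|_{(n)}$. By \eqref{opnorm} with $B=M$, we have $\E\|W_M\|^2\le c_1^{-2}$ for an absolute constant $c_1\in(0,1]$. Trace duality and the Cauchy--Schwarz inequality give $c_1\|T\|_{(n)}\le(\E\|Z\|_*^2)^{1/2}\le\E\|Z\|_*+\sqrt8$. This yields \eqref{tail2}.
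\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
We first choose a large absolute constant $K_1$, and then a constant $\nu_0$ that is large in terms of $K_1$. The constants $c$ and $K$ in the estimates below depend on neither.

If $\nu\le\nu_0$, then $k_\star/p$ is of order $p$. With a large enough constant in the statement, the sparsity requirement is void. We may then take $D=I-(p+1)P_\U$, where $P_\U$ projects onto $\U$.

Assume now that $\nu>\nu_0$, and put $h=\lfloor K_1k_\star/p\rfloor$. It suffices to find a symmetric $D_0$ with zero diagonal, at most $\max\{h,1\}$ nonzero entries per row, and $X^\top D_0X\succ0$. Indeed, $D=D_0-\delta I$ then works for small $\delta>0$.

If $h=0$, append independent columns to $X$, and rescale, until $h$ first becomes positive. For large $p$ this happens with $h=1$ and with $n$ of order $\sqrt{p\log p}$, so still $\nu>\nu_0$. Positive definiteness passes to the original columns. We may therefore assume that $h\ge1$, and then
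\begin{equation}\label{hsize}
\tfrac12K_1n\le h\nu\log(e\nu)\le K_1n .
\end{equation}
Let $q=\lfloor\nu^{1/3}\rfloor$ and $b=hq$. Then $\log q\ge\frac14\log(e\nu)$, and $bq/n\le K_1\nu_0^{-1/3}$ is as small as we wish. Considering separately $\nu\ge p^{1/4}$ and $\nu<p^{1/4}$, we see that $b\ge p^{1/13}$ for large $p$.

\emph{One group of rows.} Form $\lfloor p/(2b)\rfloor$ disjoint groups of $2b$ rows of $X$. Within a group, let $X_1$ and $X_2$ be the two $b\times n$ halves. Write $X_2=RO^\top$, where $R=(X_2X_2^\top)^{1/2}$ and $O$ has orthonormal columns. Then $Z=\sqrt nX_1O$ is a standard Gaussian $b\times b$ matrix.

Cut $Z$ into $h^2$ blocks of size $q\times q$. Replace each block by the signed permutation matrix that has the largest inner product with it, and call the result $A$. The matrix $A$ has $h$ nonzero entries in each row and column, and $\|A\|_\F^2=bh$. On this group let $D_0$ equal $\left[\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right]$, and let $D_0$ vanish outside these diagonal blocks. The group contributes
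\[
Y=X_1^\top AX_2+X_2^\top A^\top X_1,\qquad\tr Y=\tfrac2{\sqrt n}\ip A{ZR},
\]
to $X^\top D_0X$. The following bounds hold with probability at least $1-Ke^{-cb}$.
\begin{itemize}
\item $\|X_1\|,\|X_2\|\le2$, $\|R-I\|\le2\sqrt{b/n}$ and $\|Z\|_\F\le2b$. These follow from (G1) and (G2).
\item $\ip AZ\ge c\,bh\sqrt{\log q}$. Indeed, in each block let the rows choose in turn the entry of largest modulus among the unused columns. Half of the rows have at least $q/2$ choices, so $\E\ip AZ\ge2c\,bh\sqrt{\log q}$. The quantity $\ip AZ$ is a $\sqrt{bh}$-Lipschitz function of $Z$, and Gaussian concentration applies.
\item $\|A\|\le K\sqrt b$. Indeed, the blocks $A_{il}$ are independent, centered and orthogonal. For unit vectors $x$ and $y$ with corresponding blocks $x_i$ and $y_l$, the terms $x_i^\top A_{il}y_l$ are bounded by $\|x_i\|\|y_l\|$. Hoeffding's inequality gives $\Prob(|x^\top Ay|>u)\le2e^{-u^2/2}$, and a union bound over two $\frac14$-nets gives the claim.
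\end{itemize}
Because $b\ge p^{1/13}$, these bounds hold in all groups with probability $1-o(1)$. They imply $|\ip A{Z(R-I)}|\le4bh\sqrt{bq/n}\le\frac12\ip AZ$. Indexing the groups by $l$, we obtain
\begin{equation}\label{groups}
\sum_l\tr Y_l\ge c\,ph\sqrt{\log(e\nu)/n},\qquad\sum_l\|Y_l\|_\F^2\le32ph,\qquad\max_l\|Y_l\|\le K\sqrt{\nu h}.
\end{equation}

\emph{Summing the groups.} Multiply the rows of group $l$ on the right by an independent Haar orthogonal matrix $V_l$. This preserves the law of $X$, leaves $D_0$ unchanged, and replaces $Y_l$ by $V_l^\top Y_lV_l$. Condition on the original matrix, assumed to satisfy \eqref{groups}, and put $B_l=Y_l-\frac{\tr Y_l}nI$.

For a unit vector $v$, the vectors $V_lv$ are independent and uniform on the sphere. If $g$ is standard Gaussian in $\R^n$ with direction $\vartheta$, then $\vartheta^\top B_l\vartheta=\E[g^\top B_lg/n\mid\vartheta]$. By Jensen's inequality, \eqref{opnorm} therefore applies to $W=\sum_lV_l^\top B_lV_l$, with $B$ the direct sum of the traceless matrices $B_l$. In view of \eqref{groups}, $\|W\|\le K\sqrt{\nu h}$ with probability at least $1-2e^{-n}$, and $n\ge b\to\infty$. For the rotated matrix $X$, \eqref{groups} and \eqref{hsize} give
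\[
X^\top D_0X=\frac{\sum_l\tr Y_l}{n}\,I+W\ \succeq\ \big(c\sqrt{K_1/2}-K\big)\sqrt{\nu h}\;I .
\]
The right side is positive definite when $K_1$ is large enough.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ledermann} W. Ledermann, ``On the rank of the reduced correlational matrix in multiple-factor analysis,'' \emph{Psychometrika}, vol.~2, 1937.
\bibitem{bekker} P. A. Bekker and J. M. F. ten Berge, ``Generic global identification in factor analysis,'' \emph{Linear Algebra Appl.}, vol.~264, 1997.
\bibitem{scpw} J. Saunderson, V. Chandrasekaran, P. A. Parrilo, and A. S. Willsky, ``Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~33, no.~4, 2012.
\bibitem{mw} T. Misiakiewicz and G. G. Wen, ``The sharp SAT/UNSAT phase transition in random ellipsoid fitting,'' arXiv:2608.10184, 2026.
\bibitem{cptx} S. de la Cerda, A. Potechin, M. Tulsiani, and J. Xu, ``Sharp phase transition for ellipsoid fitting,'' arXiv:2608.12415, 2026.
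\bibitem{ks} F. Koehler and Y. Sohn, ``Universality and sharp thresholds for ellipsoid fitting,'' arXiv:2608.27372, 2026.
\bibitem{cspw} V. Chandrasekaran, S. Sanghavi, P. A. Parrilo, and A. S. Willsky, ``Rank-sparsity incoherence for matrix decomposition,'' \emph{SIAM J. Optim.}, vol.~21, no.~2, 2011.
\bibitem{hkz} D. Hsu, S. M. Kakade, and T. Zhang, ``Robust matrix decomposition with sparse corruptions,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~11, 2011.
\bibitem{cjsc} Y. Chen, A. Jalali, S. Sanghavi, and C. Caramanis, ``Low-rank matrix recovery from errors and erasures,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~7, 2013.
\bibitem{netrapalli} P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar, and P. Jain, ``Non-convex robust PCA,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2014.
\bibitem{clmw} E. J. Cand\`es, X. Li, Y. Ma, and J. Wright, ``Robust principal component analysis?'' \emph{J. ACM}, vol.~58, no.~3, 2011.
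\bibitem{cfz} V. Ciccone, A. Ferrante, and M. Zorzi, ``Factor models with real data: A robust estimation of the number of factors,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~6, 2019.
\bibitem{wzl} L. Wang, B. Zhu, and W. Liu, ``$\ell_0$ factor analysis: A P-stationary point theory,'' arXiv:2409.01888, 2024.
\bibitem{wlz1} L. Wang, W. Liu, and B. Zhu, ``$\ell_0$ factor analysis,'' arXiv:2411.08468, 2024.
\bibitem{wlz2} L. Wang, W. Liu, and B. Zhu, ``A Newton interior-point method for $\ell_0$ factor analysis,'' arXiv:2504.00531, 2025.
\bibitem{dsbn} G. Dasarathy, P. Shah, B. N. Bhaskar, and R. D. Nowak, ``Sketching sparse matrices, covariances, and graphs via tensor products,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~3, 2015.
\bibitem{dkm} M. Derezi\'nski, R. Khanna, and M. W. Mahoney, ``Improved guarantees and a multiple-descent curve for column subset selection and the Nystr\"om method,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2020.
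\bibitem{zk} Y. Zhang and J. Kileel, ``Covering number of real algebraic varieties and beyond: Improved bounds and applications,'' arXiv:2311.05116, 2023.
\bibitem{ms} A. Morgan and A. Sommese, ``A homotopy for solving general polynomial systems that respects $m$-homogeneous structures,'' \emph{Appl. Math. Comput.}, vol.~24, 1987.
\bibitem{chirka} E. M. Chirka, \emph{Complex Analytic Sets}. Kluwer, 1989.
\bibitem{bhatia} R. Bhatia, \emph{Matrix Analysis}. Springer, 1997.
\bibitem{welch} L. R. Welch, ``Lower bounds on the maximum cross correlation of signals,'' \emph{IEEE Trans. Inf. Theory}, vol.~20, no.~3, 1974.
\bibitem{ds} K. R. Davidson and S. J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1. North-Holland, 2001.
\bibitem{ledoux} M. Ledoux, \emph{The Concentration of Measure Phenomenon}. Amer. Math. Soc., 2001.
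\bibitem{vershynin} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\end{thebibliography}

\end{document}
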